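# Nonparametric Sparse Tensor Completion with Arbitrary Sociabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observed entries are needed to complete a sparse tensor efficiently when its nodes differ in activity. Entry indices come from a Poisson random measure governed by any fixed number of sociability factors. Entry values are an unknown continuous function of random location factors. Under uniform sampling, efficient methods need about $n^{K/2}$ entries of a $K$-mode tensor with $n$ nodes per mode, although about $n$ suffice statistically. For general sociabilities, we show that the threshold is given, up to a factor $n^{o(1)}$, by the least fixed point of an explicit recursion. We assume only that no bounded set of nodes dominates. Above the threshold, a polynomial-time algorithm succeeds without knowing the sociabilities or the function. Below it, all estimators of degree $n^{\Omega(1)}$ fail, and so does the sum-of-squares relaxation. With one sociability factor the threshold has a closed form. For power-law sociabilities $i^{-\beta}$ it is $n^{\max\{1,\,K\min(1/2,\,1-\beta)\}}$, so the computational barrier disappears when $\beta\ge 1-1/K$.

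## 1 Introduction

Tensor completion predicts the outcomes of multiway interactions, such as the rating a user would give a movie in a given week, from the few interactions on record. Its theory has a well-known obstacle. A low-rank tensor with $K$ modes and $n$ nodes per mode has $O(n)$ parameters. Yet with uniformly sampled noisy entries, the known efficient algorithms need about $n^{K/2}$ observations, and there is strong evidence that this is necessary (Barak and Moitra, 2016; Montanari and Sun, 2018).

However, real records are far from uniform. A few users and items take part in many interactions, and most take part in very few. Tillinghast, Wang and Zhe (2021) model such data by giving each node two kinds of factors. *Sociability factors* determine which entries appear. *Location factors*, drawn independently from a base measure, enter a nonparametric function that generates the values. Their theory concerns the sparsity of the sampled tensor. It leaves open how sparse the tensor can be before its values can no longer be learned, and whether the sociabilities help or hurt.

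To answer these questions, we introduce a recursion on $RK$ numbers, where $R$ is the number of sociability factors. We call it the *sociability cascade*. It describes how knowledge of the location factors spreads between nodes, and it starts from the Euclidean norms of the sociability vectors. Its least fixed point marks some nodes as reachable. We prove two matching statements, each with an arbitrarily small loss in the exponent of the sample size.

- A test entry whose nodes are all reachable can be predicted in polynomial time, for every continuous value function.
- A test entry with an unreachable node cannot be predicted by any low-degree estimator, even for a rank-one value function. The estimator may know the sociabilities and spend unlimited time on the observed indices.

For one sociability factor, with weights $w^k$ in mode $k$ sorted in decreasing order, the threshold is essentially
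$$
\max_{s}\ \frac{s}{\prod_{k}\|w^k\|_{(s)}},\qquad \|w\|_{(s)}=\sum_{i\le s}w(i)+\Big(s\sum_{i>s}w(i)^2\Big)^{1/2}. \tag{1}
$$
Uniform weights give $n^{K/2}$. Heavy tails can give much less. For example, if the degrees of a three-mode tensor follow a power law with exponent between $2$ and $5/2$, then $n^{1+\delta}$ passively observed entries suffice for every $\delta>0$.

Our lower bounds are unconditional, but they concern low-degree estimators and sum-of-squares relaxations. We do not prove hardness for all polynomial-time algorithms, which is open even for uniform sampling.

## 2 Background

**Notation and Settings.** Fix $K\ge2$ modes and $R\ge1$ communities. Each mode has $n$ nodes, and nodes of different modes are distinct. An entry is a tuple $\mathbf i=(i_1,\dots,i_K)$. We write w.h.p. for "with probability tending to one as $n\to\infty$".

**Sparse Tensor Model.** Community $r$ has a weight $\pi_r\ge0$, with $\sum_r\pi_r=1$. In each mode $k$ it has a probability vector $w^k_r$ of sociabilities. Put
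$$
P(\mathbf i)=\sum_{r=1}^R\pi_r\prod_{k=1}^K w^k_r(i_k).
$$
Each entry is observed an independent $\mathrm{Poisson}(NP(\mathbf i))$ number of times. We call these counts the *mask*.

Each node has a location drawn from a probability measure $\nu$ with full support on a compact metric space $\Theta$. The locations are independent of each other and of the mask. Let $f:\Theta^K\to\mathbb R$ be continuous, and let $\theta_{\mathbf i}$ list the locations of the nodes of $\mathbf i$. Given the mask and locations, the observed values are independent. The law of a value at $\mathbf i$ depends only on $f(\theta_{\mathbf i})$, has that mean, and has variance at most $\sigma^2$.

The sociabilities, $\pi$ and $N$ may vary with $n$, while $\Theta,\nu,f,\sigma$ are fixed. For an independent test entry $\mathbf i\sim P$, define
$$
\mathrm{Risk}(\hat y)=\mathbb E\big(\hat y(\mathbf i)-f(\theta_{\mathbf i})\big)^2 .
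$$
Predicting zero has risk $\|f\|^2=\int f^2\,d\nu^K$.

Tillinghast, Wang and Zhe (2021) also let $f$ take the sociabilities as inputs, and we do not. Some restriction of this kind is necessary: if $f$ could vanish on every entry that contains a highly sociable node, such nodes would be useless.

**Low-Degree Estimators.** An estimator has *degree* $D$ if, given the mask and the test index, it is a sum of square-integrable functions that each depend on at most $D$ observed values. This includes all degree-$D$ polynomials in the values with finite second moments, with coefficients that depend arbitrarily on the mask.

## 3 Threshold

### 3.1 The Sociability Cascade

For a level $N$ and $a=(a_{rk})\in[0,\infty)^{R\times K}$, define
$$
z_k(i)=N\sum_r\pi_r\,w^k_r(i)\prod_{l\ne k}a_{rl},\qquad
\Psi(a)_{rk}=\|w^k_r\|_2+\sum_i w^k_r(i)\min\{1,z_k(i)\}. \tag{2}
$$
Informally, $a_{rk}$ is the sociability mass of the known nodes, and $z_k(i)$ counts the entries that join $i$ to known nodes. The term $\|w_r^k\|_2$ accounts for what an efficient method can extract from overlapping entries before any node is known.

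The map $\Psi$ is continuous and monotone, with coordinates at most $2$. Its iterates from $0$ therefore increase to a least fixed point $a^*$, and
$$
\Psi(a)\le a\quad\Longrightarrow\quad a^*\le a. \tag{3}
$$
Node $i$ of mode $k$ is *reachable at level $N$* if $z_k(i)\ge1$ at $a^*$. Let $\mathcal L(N)$ be the probability that $\mathbf i\sim P$ contains a node that is not reachable at level $N$.

The algorithm needs one assumption.

**(A)** For all $k,r$, we have $\max_i w^k_r(i)\to0$. Moreover, for every fixed $L$, deleting the $L$ largest coordinates of $w^k_r$ leaves Euclidean norm at least $n^{-o(1)}\|w^k_r\|_2$.

The reason for (A) is that a bounded set of hubs may, with positive probability, all have uninformative locations.

**Theorem 3.1.** *Fix $K,R$, $C\ge1$ and $\delta>0$. There are estimators $\hat y_M$, $M\ge1$, that depend only on $M$ and these constants. Each runs in time $O_M(n^c)$ with $c=c(K,R,C,\delta)$, and reads $O_M(1)$ values, chosen from the mask and test index alone. For every $\Theta,\nu,f,\sigma$ there are numbers $\varepsilon_M\to0$ such that, under (A) and $N\le n^C$,*
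$$
\mathrm{Risk}(\hat y_M)\le \mathcal L(n^{-\delta}N)\,\|f\|^2+\varepsilon_M+o(1).
$$

These estimators have bounded degree. The next theorem shows that a polynomially large degree does no better.

**Theorem 3.2.** *Fix $\delta>0$ and let $f=\prod_k\phi(\theta_k)$, where $\phi(\theta)$ has a symmetric distribution under $\nu$. The following hold for all sociabilities.*

*(a) Every estimator of degree at most $n^{\delta/(2K)}$ satisfies*
$$
\mathrm{Risk}(\hat y)\ge(1-o(1))\,\mathcal L(n^{\delta}N)\,\|f\|^2 .
$$

*(b) Suppose $\phi=\pm1$ and there is no noise. Fix an entry with a node that is not reachable at level $n^\delta N$. Consider the equations $\xi_v^2=1$ for all nodes $v$, and $\prod_{v\in\mathbf e}\xi_v=y_{\mathbf e}$ for all observed entries $\mathbf e$. W.h.p., their sum-of-squares relaxation of degree $n^{\delta/(5K)}$ has a feasible point that assigns the value $0$ to the fixed entry.*

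Section 4 derives Theorem 3.1 from three lemmas. The remaining proofs are in the Appendix.

### 3.2 Closed Forms

Let $R=1$ and sort each $w^k$ in decreasing order. For $0<\varepsilon<1$, let $n_\varepsilon$ be the least $s\ge1$ such that $\sum_{i>s}w^k(i)\le\varepsilon$ in every mode. With the notation of (1), put
$$
N^*_\varepsilon=\max_{s\in\{1,\dots,n_\varepsilon\}}\ \frac{s}{\prod_k\|w^k\|_{(s)}} .
$$

**Theorem 3.3.** *If $N<2^{1-K}N^*_\varepsilon$, then $\mathcal L(N)>\varepsilon$. If $N\ge 2\cdot4^KN^*_\varepsilon/\varepsilon$, then $\mathcal L(N)\le2K\varepsilon$.*

For power laws the answer is explicit for every $R$, however the communities overlap.

**Corollary 3.4.** *Let $0\le\beta_k<1$. Suppose the $i$-th largest coordinate of each $w^k_r$ is $n^{\beta_k-1+o(1)}i^{-\beta_k}$, uniformly in $i$. Put*
$$
\gamma=\max\Big\{1,\ \sum_k\min\big(\tfrac12,\,1-\beta_k\big)\Big\}.
$$
*Then (A) holds, and for every $\delta>0$ we have $\mathcal L(n^{\gamma+\delta})\to0$ and $\mathcal L(n^{\gamma-\delta})\to1$.*

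## 4 Algorithm

The cascade cannot be run directly. The sociabilities are unknown, the initial term $\|w_r^k\|_2$ corresponds to no known nodes, and many intermediate nodes have too few observations to be estimated. We instead search the mask for a bounded configuration that compares the test entry with observed entries. The search ignores the values, so the locations on the chosen configuration remain independent.

**Probes.** A *pattern* is a finite hypergraph whose vertices have modes and whose edges contain one vertex of each mode. A *copy* is an injective, mode-preserving map to the nodes that sends edges to observed entries.

A *probe for mode $j$* is a pattern with a root of mode $j$ and some other vertices marked as anchors. Probes are defined recursively. Choose a set of modes $S\ni j$ and a probe $F_k$ for each $k\notin S$. None is needed when $S$ contains all modes. To *complete* a tuple of vertices indexed by $S$, add a new instance of each $F_k$, and add the edge formed by the tuple and the roots of these instances. Instances of the same $F_k$ share their anchors and nothing else, and these anchors remain anchors. There are two constructions.

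1. If $S=\{j\}$, take a root and complete it.
2. If $|S|\ge2$, choose $T\ge1$. Take vertices $v_0,\dots,v_T$ of mode $j$ and disjoint tuples $\mathbf c_1,\dots,\mathbf c_T$ indexed by $S\setminus\{j\}$. Complete $(v_{t-1},\mathbf c_t)$ and $(v_t,\mathbf c_t)$ for each $t$. The root is $v_T$, and $v_0$ is a new anchor.

Let $t_F(x;\mathbf a)$ be the expected product of $f$ over the edges of $F$ when the root has location $x$, the anchors have locations $\mathbf a$, and the other locations are independent draws from $\nu$. With independent anchor locations drawn from $\nu$, put
$$
d_F(x,x')=\mathbb E_{\mathbf a}\big(t_F(x;\mathbf a)-t_F(x';\mathbf a)\big)^2 .
$$

**Lemma 4.1.** *If $F$ is a probe for mode $j$ and $d_F(x,x')=0$, then replacing $x$ by $x'$ in the $j$-th argument never changes $f$.*

**Certificates.** An *$F$-bridge* between nodes $i$ and $i'$ consists of four copies of $F$ with common anchors and roots $i,i,i',i'$. The copies are otherwise disjoint. Let $Y_1,Y_2,Y_1',Y_2'$ be the products of the values on the four copies, using one value per entry. Given the locations $x,x'$ of the ends, the statistic $(Y_1-Y_1')(Y_2-Y_2')$ has mean $d_F(x,x')$.

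A *certificate of order $M$* for $\mathbf i$, with probes $F_1,\dots,F_K$, consists of observed entries $\mathbf e^1,\dots,\mathbf e^M$ and, for all $t$ and $k$, a set of $M^2$ $F_k$-bridges between $i_k$ and $e^t_k$. All its nodes are distinct, apart from these prescribed ends.

Given a certificate, average the bridge statistics for each pair $(t,k)$ and sum over $k$ to obtain $\hat d_t$. The prediction is the mean value of the $\lceil\sqrt M\rceil$ entries $\mathbf e^t$ with the smallest $\hat d_t$.

**Lemma 4.2.** *Fix $m$. Suppose a certificate of order $M$, whose probes have at most $m$ vertices, is chosen from the mask and the test index. Given these, the prediction has mean squared error at most $\varepsilon_M$. Here $\varepsilon_M\to0$ depends only on $M,m,\Theta,\nu,f,\sigma$.*

The next lemma connects certificates with the cascade.

**Lemma 4.3.** *There is $m=m(K,R,C,\delta)$ with the following property. Assume (A) and $N\le n^C$, and fix $M$. With probability $1-o(1)$, either the test entry has a node that is not reachable at level $n^{-\delta}N$, or it has a certificate of order $M$ whose probes have at most $m$ vertices.*

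**Search.** For each tuple of probes with at most $m$ vertices, mark the test nodes as used and scan the distinct observed entries. When an entry avoids the used nodes, mark its nodes and try to attach its bridges one at a time. Each bridge is found by exhaustive search among unused interior nodes, which are then marked. If this fails, release the entry and its bridges. Stop when $M$ entries have been accepted. The estimator $\hat y_M$ uses the first certificate found, and returns $0$ if there is none.

At most $V=K(M+1)+4mKM^3$ nodes are in use at any time. The search succeeds whenever a certificate of order $V+1$ exists with the same probes. Otherwise, one of the $V+1$ disjoint entries of that certificate would avoid all the nodes retained at the end. When this entry was scanned, each request for a bridge could be met, because more than $V$ suitable bridges have disjoint interiors. So it would have been accepted, a contradiction.

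By Lemma 4.3, the search fails with probability at most $\mathcal L(n^{-\delta}N)+o(1)$. Failure is independent of the locations, so the conditional risk on failure is $\|f\|^2$. With Lemma 4.2, this gives the risk bound of Theorem 3.1.

**Complexity.** There are at most $n^K$ distinct entries, and a bridge has at most $4m$ nodes. One prediction therefore takes time $O_M(n^{K+4m})$ and reads $O_M(1)$ values. The exponent does not depend on the accuracy, but it grows as $\delta\to0$.

## 5 Related Work

Sociability models for sparse graphs were introduced by Caron and Fox (2017). They were carried over to tensors by Tillinghast and Zhe (2021) and Tillinghast, Wang and Zhe (2021). Wang et al. (2022) bound the sparsity ratio of such a process. Tang et al. (2026) estimate low-rank probability tensors, which here corresponds to estimating $P$ rather than the values.

For uniform sampling, Barak and Moitra (2016) obtained the rate $n^{3/2}$ for three modes and linked its optimality to refuting random parity equations. Montanari and Sun (2018) gave spectral algorithms, and Foster and Risteski (2019) treated the agnostic problem. Nearly linear sample sizes are possible with adaptive queries (Krishnamurthy and Singh, 2013), side information (Yu and Xi, 2022), or a designed sampling pattern (Luo et al., 2026). Our entries are independent and passively observed, and we determine the threshold for each sampling distribution in the model.

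The closest algorithms are the similarity methods of Borgs et al. (2017) and Shah and Yu (2023), which grow neighborhoods under uniform sampling and then average over similar entries. Our chain construction adapts their idea and the subsampled power iteration of Feldman, Perkins and Vempala (2015). The function $d_F$ is in the spirit of the similarity distance of Lovász and Szegedy (2010). Reserving disjoint node sets for the vertices of a pattern is the color-coding device of Alon, Yuster and Zwick (1995).

Without its norm term, recursion (2) resembles density evolution for erasure codes (Luby et al., 2001). The expression $\|w\|_{(s)}$ is the classical approximation to the $K$-functional between $\ell_1$ and $\ell_2$; see Montgomery-Smith (1990). The critical power law $\beta=1-1/K$ also occurs in random satisfiability, where it marks the appearance of small unsatisfiable subformulas (Friedrich et al., 2017). Bläsius et al. (2021) study resolution for those formulas. Completion differs in that information must spread from the hubs to the rest of the tensor, which accounts for the maximum in (1).

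Low-degree lower bounds for estimation were developed by Schramm and Wein (2022); see Fu and Sohn (2026) for recent tensor results. Theorem 3.2(b) combines our counting lemma with the width argument of Ben-Sasson and Wigderson (2001) and the construction of Grigoriev (2001) and Schoenebeck (2008).

## 6 Examples

**Power Laws.** Let $K=3$ and $\beta_k=\beta$. The expected degrees then follow a power law with exponent $1+1/\beta$, and Corollary 3.4 gives three regimes.

| Decay $\beta$ | Degree exponent | Threshold |
|---|---|---|
| $0\le\beta\le1/2$ | at least $3$ | $n^{3/2}$ |
| $1/2<\beta<2/3$ | between $5/2$ and $3$ | $n^{3(1-\beta)}$ |
| $2/3\le\beta<1$ | between $2$ and $5/2$ | $n$ |

**A Few Hubs.** Let $R=1$, $K\ge3$ and $0<\tau<1/2$. In each mode, let $\lceil\log n\rceil$ hubs share mass $n^{-\tau}$ equally, and spread the remaining mass uniformly. Then $\|w\|_{(s)}=n^{o(1)}(n^{-\tau}+\sqrt{s/n})$. The maximum in (1) is reached near $s=n^{1-2\tau}$ and equals $n^{1+(K-2)\tau+o(1)}$. This exceeds both $n$ and the level $n^{K\tau}$ at which entries among the hubs appear. So the bottleneck can lie at an intermediate scale.

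**Hierarchical Gamma Processes.** Consider the prior of Tillinghast, Wang and Zhe (2021) with total base mass $\alpha$. The weights $v_j$ of a second-level process satisfy
$$
\mathbb E\sum_jv_j=\alpha,\qquad \mathrm{Var}\sum_jv_j=\mathbb E\sum_jv_j^2=2\alpha .
$$
After normalization, $\|w^k_r\|_2=O(\alpha^{-1/2})$ in probability. By (9) in the Appendix, w.h.p. no node is reachable when $N=o(\alpha^{K/2})$. Neither that bound nor the proof of Theorem 3.2(a) needs the node set to be finite. Hence this prior, although it generates sparse tensors, retains the barrier of uniform sampling on $\alpha$ nodes.

## 7 Conclusion

One recursion in the sociabilities describes both what a polynomial-time nonparametric method can predict and what low-degree methods cannot. The rate $n^{K/2}$ is the special case of light-tailed activity, and sufficiently heavy tails remove the computational gap.

# Appendix

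## A Proof of Lemmas 4.1 and 4.2

### A.1 Proof of Lemma 4.1

A *mode-$j$ fiber* is a function obtained from $f$ by fixing all arguments except the $j$-th. We prove the following statement by induction on the probe.

> If a finite signed measure $\mu$ annihilates $t_F(\cdot;\mathbf a)$ for every $\mathbf a$, then it annihilates every mode-$j$ fiber.

The lemma is the case $\mu=\delta_x-\delta_{x'}$. All the functions involved are continuous and $\nu$ has full support, so vanishing almost everywhere implies vanishing everywhere.

Fix the anchor locations $\mathbf a_k$ of the probes $F_k$. For locations $\mathbf c$ indexed by $S\setminus\{j\}$, put
$$
g(x,\mathbf c)=\int f\big(x,\mathbf c,(\theta_k)_{k\notin S}\big)\prod_{k\notin S}t_{F_k}(\theta_k;\mathbf a_k)\,\nu(d\theta_k),\qquad h(\mathbf c)=\int g(x,\mathbf c)\,\mu(dx).
$$

**Step 1.** We show that $h=0$. In the first construction $t_F=g$, so this is the hypothesis.

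In the second, let $G:L^2(\nu^{S\setminus\{j\}})\to L^2(\nu)$ be the integral operator with kernel $g$. As a function of the locations of $v_T$ and $v_0$, the function $t_F$ is the kernel of $(GG^*)^T$. The hypothesis therefore says that $(GG^*)^{T-1}Gh=0$. The operator $GG^*$ maps the range of $G$ injectively into itself, so $Gh=0$. Hence $\|h\|_2^2=\int Gh\,d\mu=0$.

**Step 2.** We now have, for all $\mathbf c$ and all anchor locations,
$$
\iint f\big(x,\mathbf c,(\theta_k)_{k\notin S}\big)\,\mu(dx)\prod_{k\notin S}t_{F_k}(\theta_k;\mathbf a_k)\,\nu(d\theta_k)=0. \tag{4}
$$
Pick $k\notin S$. Let $\psi(\theta_k)$ be the left side of (4) with the factor and the integration for mode $k$ omitted. The measure $\psi\,d\nu$ annihilates every $t_{F_k}(\cdot;\mathbf a_k)$, so by induction it annihilates every mode-$k$ fiber. But $\psi$ is itself an integral of such fibers against a finite signed measure. Thus $\int\psi^2d\nu=0$, and $\psi=0$.

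This is (4) with $k$ moved into $S$. Repeating the argument until $S$ contains all modes proves the statement. ∎

### A.2 Proof of Lemma 4.2

There are finitely many tuples of probes, so fix one. Given the mask and the test index, the nodes of the certificate have independent locations with law $\nu$. Put
$$
d(\mathbf x,\mathbf x')=\sum_kd_{F_k}(x_k,x_k'),\qquad d_t=d(\theta_{\mathbf i},\theta_{\mathbf e^t}).
$$
By Lemma 4.1, $d(\mathbf x,\mathbf x')=0$ implies $f(\mathbf x)=f(\mathbf x')$. By compactness and continuity,
$$
\sup\{|f(\mathbf x)-f(\mathbf x')|:d(\mathbf x,\mathbf x')\le3\rho\}\to0\quad\text{as }\rho\to0. \tag{5}
$$

Every edge of a probe contains a vertex that is neither the root nor an anchor. Hence all entries used by the certificate are distinct. Given the locations of the ends, the bridge statistics are independent and have bounded variance. For fixed $\rho>0$, Chebyshev's inequality and a union bound give $\max_t|\hat d_t-d_t|\le\rho$ with probability $1-O(1/M)$.

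Compactness and full support give $\inf_{\mathbf x}\nu^K\{\mathbf x':d(\mathbf x,\mathbf x')\le\rho\}>0$. So at least $\lceil\sqrt M\rceil$ indices have $d_t\le\rho$, with probability tending to one as $M\to\infty$. On these two events, every selected index has $d_t\le3\rho$.

By (5) and the boundedness of $f$, the average of the selected $f(\theta_{\mathbf e^t})$ converges to $f(\theta_{\mathbf i})$ in mean square. The selection does not use the values at the entries $\mathbf e^t$, so their noise adds at most $\sigma^2/\sqrt M$. ∎

## B Proof of Lemma 4.3

Put $\eta=\delta/(4K)$. Partition $[0,1]$ into $[0,n^{-C-2})$ and boundedly many intervals whose endpoints have ratio at most $n^\eta$. Two nodes of one mode lie in the same *block* if, for every $r$, their sociabilities lie in the same interval. The number of blocks is bounded in terms of $K,R,C,\delta$. For a block $B$ of mode $k$, let $w_r(B)=\min_{i\in B}w^k_r(i)$. Then
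$$
w_r(B)\le w_r^k(i)\le n^\eta w_r(B)+n^{-C-2}\qquad(i\in B). \tag{6}
$$
A *box* is a product of blocks, one from each mode.

It suffices to prove the lemma along a further subsequence of any given subsequence of $n$. We may therefore assume the following.

- Each block either has bounded size or is *large*, meaning that its size tends to infinity.
- The $P$-probability of each box converges.
- Each of the boundedly many choices and comparisons below has the same outcome for all $n$.

Split the mask into two independent Poisson halves. Steps 1–3 use only the first half. For a box $B_1\times\dots\times B_K$ and a community $r$, write $\lambda=N\pi_r\prod_kw_r(B_k)$. Every entry of the box has intensity at least $\lambda/2$ in that half.

**Step 1: Two growth rules.** Consider a probe with a large block $B_v$ assigned to each vertex $v$. A *placement* chooses a node of $B_v$ for each anchor, and a subset of $B_v$ of size $\Omega(|B_v|)$ for each other vertex. All these choices must be disjoint. A map that respects a placement is automatically injective. Different edges have disjoint sets of candidate entries, and so can be examined independently.

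Call $(B,u)$ *attained* if there is such a probe, with root block $B$, for which the following holds: for every sequence of placements, w.h.p. $\Omega(u)$ nodes are roots of copies that respect the placement. Fix a box of large blocks and a community.

*Rule 1. Suppose $(B_k,u_k)$ is attained for all $k\ne j$, and put $p=\lambda\prod_{k\ne j}u_k$. If $u=|B_j|\min(1,p)\to\infty$, then $(B_j,u)$ is attained.*

Use the first construction, and expose the sets of roots of the probes $F_k$. Each candidate root then independently forms an observed entry with these sets, with probability at least $1-e^{-\Omega(p)}$. Chebyshev's inequality proves the rule.

If $p\to\infty$, the same argument shows that any one prescribed node of $B_j$, outside the rest of the placement, is a root w.h.p. In that case we call $B_j$ *covered*.

*Rule 2. Let $|S|\ge2$, and let $B_j$ be a smallest block among those with index in $S$. Suppose $(B_k,u_k)$ is attained for all $k\notin S$, and*
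$$
\lambda\prod_{k\notin S}u_k\prod_{k\in S}|B_k|^{1/2}\ge n^\eta .
$$
*Then $(B_j,|B_j|)$ is attained.*

Put $p=\lambda\prod_{k\notin S}u_k$ and $Q=\prod_{k\in S\setminus\{j\}}|B_k|$. We have $p^2Q|B_j|\ge n^{2\eta}$. Since $Q\ge|B_j|$, we also have $pQ\ge n^\eta$.

Use the second construction with $T=\lceil1/\eta\rceil$. First expose all instances of the probes $F_k$. Then expose the chain edge by edge, starting from the anchor $v_0$. Suppose $\Omega(x)$ candidates for $v_{t-1}$ have been reached, where $x\ge1$. As in Rule 1, w.h.p. we reach $\Omega(x')$ candidates for $\mathbf c_t$, where $x'=Q\min(1,px)$. From these we reach $\Omega(x'')$ candidates for $v_t$, where
$$
x''=|B_j|\min(1,px')\ge\min\{|B_j|,\,n^{2\eta}x\}.
$$
Both $x'$ and $x''$ tend to infinity, which justifies Chebyshev's inequality at each stage. Starting from $x=1$, we reach $\Omega(|B_j|)$ roots after $T$ rounds.

**Step 2: Square roots are free.** Call $(B,u)$ *available* if it is attained or if $u=|B|^{1/2}$. We claim:

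> If $(B_1,u_1),\dots,(B_K,u_K)$ are available and $\lambda\prod_ku_k\ge n^\eta$, then they are all attained.

Let $S$ be the set of modes whose pairs are not yet known to be attained. While $|S|\ge2$, Rule 2 removes one mode from $S$. When $S=\{j\}$, Rule 1 applies with $p\ge|B_j|^{-1/2}$ and removes the last one.

**Step 3: Comparison with the cascade.** Start with $u(B)=|B|^{1/2}$ for every large block. Define
$$
b_{rk}=\max_{B\text{ large in mode }k}w_r(B)u(B),
$$
and, for a large block $B$ of mode $k$,
$$
\zeta(B)=\max_r\,N\pi_rw_r(B)\prod_{l\ne k}b_{rl}.
$$
While some large block satisfies $|B|\min\{1,\zeta(B)\}\ge n^\eta u(B)$, replace $u(B)$ by the left side. Each block is updated at most $1/\eta$ times, and always $|B|^{1/2}\le u(B)\le|B|$.

All pairs $(B,u(B))$ remain available. Indeed, just before an update,
$$
\zeta(B)u(B)\ge n^\eta u(B)^2/|B|\ge n^\eta .
$$
So Step 2 applies to the community and box that realize $\zeta(B)$, and Rule 1 then attains the new value. When the updates stop,
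$$
\min\{1,\zeta(B)\}<n^\eta u(B)/|B|\quad\text{for every large }B. \tag{7}
$$

By (A), the large blocks carry Euclidean norm at least $n^{-o(1)}\|w^k_r\|_2$. Also $\|w^k_r\|_2\ge n^{-1/2}$. Together with (6) and $u(B)\ge|B|^{1/2}$, this gives $\|w^k_r\|_2\le n^{2\eta}b_{rk}$ for large $n$. Note also that $b_{rk}\le1$.

Evaluate (2) at level $n^{-\delta}N$ and at $a=n^{3\eta}b$. Let $i$ lie in a large block $B$ of mode $k$. By (6) and $N\le n^C$, for large $n$,
$$
z_k(i)\le R\,n^{-\delta+\eta+3(K-1)\eta}\zeta(B)+n^{-2}\le n^{-2\eta}\zeta(B)+n^{-2}. \tag{8}
$$
By (6)–(8), each large block contributes at most $n^{2\eta}b_{rk}+2n^{-2}$ to the sum in $\Psi(a)_{rk}$. The bounded blocks contribute $O(\|w_r^k\|_2)$. Hence $\Psi(a)_{rk}=O(n^{2\eta}b_{rk})$, and $\Psi(a)\le a$ for large $n$.

By (3), the bound (8) also holds at the least fixed point. So if a large block $B$ contains a reachable node, then $\zeta(B)\ge n^\eta$. Step 2 and Rule 1 now show that $B$ is covered.

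The number of rule applications is bounded in terms of $K,R,C,\delta$, and so is the size of every probe we have built. This defines $m$.

**Step 4: The certificate.** Boxes whose probability tends to zero can be ignored. Consider any other box that contains an entry with all nodes reachable. Its blocks are large, because $\max_iw^k_r(i)\to0$. By Step 3 they are covered, say by probes $F_1,\dots,F_K$. The existence of a reachable node also forces $N\ge2^{1-K}n^\delta$.

Condition on the test entry lying in this box. W.h.p. the second half of the mask has at least $M$ observations in the box. The first $M$ of them are independent draws from $P$ conditioned on the box. Since $\max_iw^k_r(i)\to0$, w.h.p. they share no nodes with each other or with the test entry. Take them as $\mathbf e^1,\dots,\mathbf e^M$.

The required bridges have boundedly many other vertices, and all of these are assigned to large blocks. Choose disjoint anchors and candidate sets for them, avoiding the nodes already fixed. This choice is independent of the first half of the mask. Since the blocks are covered, each of the $4KM^3$ required copies exists w.h.p. A union bound completes the proof. ∎

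## C Proof of Theorem 3.2

Let $\Gamma\ge1$, and call a node *hidden* if it is not reachable at level $\Gamma N$. Two entries are *adjacent* if they share a hidden node. Fix a finite set $Z$ of hidden nodes and a node $i_0\in Z$. A *cluster* for $(Z,i_0)$ is a connected set of distinct observed entries in which $i_0$ occurs and no hidden node outside $Z$ occurs exactly once.

**Lemma C.1.** *The expected number of clusters with $p$ entries is at most*
$$
\big(R(p+|Z|+1)^K/\Gamma\big)^p .
$$

*Proof.* Let $a$ be the least fixed point at level $\Gamma N$. For a node $i$ of mode $k$, put
$$
x_r(i)=\frac{w^k_r(i)}{a_{rk}},\qquad s_r=\Gamma N\pi_r\prod_la_{rl},\qquad \bar s_r=\max(1,s_r).
$$
Then $z_k(i)=\sum_rs_rx_r(i)$. Within each mode, the fixed-point equation gives $\sum_ix_r(i)^2\le1$ and $\sum_ix_r(i)\min\{1,z_k(i)\}\le1$. We deduce three bounds:

1. $\sum_{i\text{ reachable}}x_r(i)\le1$.
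2. $\bar s_rx_r(i)\le1$ for every hidden $i$.
3. $\sum_{i\text{ hidden}}x_r(i)\,\bar s_{r'}x_{r'}(i)\le1$ for all $r,r'$.

The second follows from $x_r(i)\le1$ and $s_rx_r(i)\le z_k(i)<1$. For the third, use Cauchy–Schwarz if $\bar s_{r'}=1$, and use $s_{r'}x_{r'}(i)\le z_k(i)$ otherwise.

A given set of $p$ distinct entries is observed with probability at most
$$
\prod_{\mathbf e}NP(\mathbf e)\le\Gamma^{-p}\prod_{\mathbf e}\sum_r\bar s_r\prod_kx_r(e_k).
$$
Expand the product by giving each entry a community label. Order the entries so that the first contains $i_0$ and each later one shares a hidden node with an earlier one. Charge the factor $\bar s_r$ of the first entry to $i_0$, and that of each later entry to such a shared node. The earliest entry containing a hidden node other than $i_0$ is then never charged to that node.

The *shape* of this list records the label of each entry and the status of each of its $K$ nodes. A node is either reachable, a specified member of $Z$, or the $q$-th distinct hidden node outside $Z$ in its mode, for some $q\le p$. There are at most $(R(p+|Z|+1)^K)^p$ shapes, and the charges can be chosen as a function of the shape.

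Fix a shape and sum over the nodes, dropping all distinctness constraints. The sum factorizes.

- Each reachable position contributes at most $1$, by the first bound.
- Each node of $Z$ contributes at most $1$, by the second.
- Every other hidden node lies in at least two entries. It contributes at most $1$, by the third bound for its two earliest entries and the second bound for the rest.

So each shape contributes at most $\Gamma^{-p}$. ∎

Now take $\Gamma=n^\delta$ and $D=\lfloor n^{\delta/(2K)}\rfloor$. Identify sets of nodes with vectors over $\mathbb F_2$. For a set $X$, let $c(X)$ be the least number of observed entries whose sum agrees with $X$ on the hidden nodes, with $c(X)=\infty$ if there is no such sum.

**Proof of (a).** Fix an entry $\mathbf i$ with a hidden node $i_0$, and let $Z$ be its set of hidden nodes. If $c(\mathbf i)\le D$, then the component of a minimal representation that contains $i_0$ is a cluster with at most $D$ entries. By Lemma C.1,
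$$
\Pr\{c(\mathbf i)\le D\}\le\sum_{p\ge1}\big(R(D+K+1)^Kn^{-\delta}\big)^p=O(n^{-\delta/2}).
$$

Fix a mask with $c(\mathbf i)>D$, and take any set of at most $D$ observations. The entry $\mathbf i$ is not in their span over $\mathbb F_2$. Hence some set of nodes meets each of them evenly and meets $\mathbf i$ oddly.

Negate $\phi(\theta)$ on that set. By symmetry, this preserves the joint law of the variables $\phi(\theta)$. It leaves the conditional law of the chosen values unchanged, and it negates $f(\theta_{\mathbf i})$. So every square-integrable function of those values is uncorrelated with $f(\theta_{\mathbf i})$, which has mean zero.

The same then holds for every estimator of degree $D$, whose conditional risk is therefore at least $\|f\|^2$. Averaging over the mask and $\mathbf i\sim P$ proves (a).

**Proof of (b).** Let $W=2\lceil n^{\delta/(5K)}\rceil$. Let $\mathcal D$ be the smallest family of node sets that contains $\emptyset$ and the observed entries, and is closed under sums of size at most $W$.

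We first show that w.h.p. the fixed entry $\mathbf i$ is not in $\mathcal D$. As above, w.h.p. $c(\mathbf i)>D$. The function $c$ is subadditive and is at most $1$ on observed entries. So if $\mathbf i\in\mathcal D$, some $X\in\mathcal D$ satisfies $D/2<c(X)\le D$.

Every component of a minimal representation of $X$ contains a hidden node of $X$, since otherwise it could be removed. Thus some component has between $D/(2W)$ and $D$ entries, and it is a cluster with $|Z|\le W$. By Lemma C.1 and a union bound over $(Z,i_0)$, this has probability at most
$$
(Kn+1)^{W+1}\sum_{p\ge D/(2W)}\big(R(D+W+1)^Kn^{-\delta}\big)^p .
$$
This tends to zero, because the base tends to zero and $D/W\gg W\log n$.

Write $\xi_X=\prod_{v\in X}\xi_v$ and $\phi_X=\prod_{v\in X}\phi(\theta_v)$. For $|X|\le W$, define $\widetilde{\mathbb E}\,\xi_X=\phi_X$ if $X\in\mathcal D$, and $\widetilde{\mathbb E}\,\xi_X=0$ otherwise. Extend linearly, using $\xi_v^2=1$.

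On sets of size at most $W/2$, the relation $X+X'\in\mathcal D$ is an equivalence relation. The moment matrix is therefore block diagonal with blocks $(\phi_X\phi_{X'})$, and so it is positive semidefinite. For an observed entry $\mathbf e$ and $|X|\le W-K$, we have $X\in\mathcal D$ if and only if $X+\mathbf e\in\mathcal D$. So the observed equations are respected. Thus $\widetilde{\mathbb E}$ is feasible, and $\widetilde{\mathbb E}\,\xi_{\mathbf i}=0$. ∎

## D Proof of Theorem 3.3 and Corollary 3.4

### D.1 Proof of Theorem 3.3

**Step 1.** Suppose $N<2^{1-K}N^*_\varepsilon$. Let $s$ attain the maximum, put $\kappa_k=\|w^k\|_{(s)}$, and evaluate (2) at $a_k=2\kappa_k$. Then $z_k(i)<s\,w^k(i)/\kappa_k$ whenever $w^k(i)>0$. Therefore
$$
\sum_iw^k(i)\min\{1,z_k(i)\}\le\sum_{i\le s}w^k(i)+\frac s{\kappa_k}\sum_{i>s}w^k(i)^2\le\kappa_k .
$$
Also $\|w^k\|_2\le\kappa_k$, so $\Psi(a)\le a$.

For $i\ge s$ we have $s\,w^k(i)\le\kappa_k$, so by (3) such nodes are not reachable. Since $s\le n_\varepsilon$, they have mass greater than $\varepsilon$ in some mode.

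**Step 2.** Suppose $N\ge2\cdot4^KN^*_\varepsilon/\varepsilon$. Let $a$ be the least fixed point and put $\tau=N\prod_ka_k$. Since $\|w^k\|_{(1)}\le2\|w^k\|_2\le2a_k$, we have $\tau\ge2^{-K}N/N_\varepsilon^*\ge1$.

Fix a mode and drop its index. The reachable nodes form an initial segment $I$, and $z(i)=\tau w(i)/a$. The fixed-point equation gives
$$
\sum_{i\in I}w(i)\le a,\qquad \sum_{i\notin I}w(i)^2\le a^2/\tau .
$$
Let $s\le\tau$. By Cauchy–Schwarz, $\sum_{i\le s}w(i)\le2a$. If $I$ contains a node beyond $s$, then $s\,w(s)\le a$. So in all cases $s\sum_{i\in I,\,i>s}w(i)^2\le a^2$. Combining these bounds gives $\|w\|_{(s)}\le4a$.

Take $s=\min(\lfloor\tau\rfloor,n_\varepsilon)$. Then
$$
\tau\ge4^{-K}N\prod_k\|w^k\|_{(s)}\ge4^{-K}Ns/N^*_\varepsilon\ge2s/\varepsilon .
$$
Since $\tau<2\lfloor\tau\rfloor$, this forces $s=n_\varepsilon$. As $a_k\le2$, every unreachable node has $w^k(i)<\varepsilon/n_\varepsilon$. Such nodes have mass at most $\varepsilon$ among the first $n_\varepsilon$ nodes, and at most $\varepsilon$ among the others. A union bound over the modes gives $\mathcal L(N)\le2K\varepsilon$. ∎

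### D.2 Proof of Corollary 3.4

Put $\gamma_k=\min(1/2,1-\beta_k)$. Summing the power law gives (A), and also $\|w^k_r\|_{(s)}=n^{o(1)}(s/n)^{\gamma_k}$ uniformly for $1\le s\le n$.

**Step 1.** Let $N=n^{\gamma+\delta}$. A node that is reachable for community $r$ alone, at level $N\pi_r$, is reachable in the full cascade by (3). For that community, $N^*_\varepsilon\le n^{\gamma+o(1)}$ for every $\varepsilon$. Apply Theorem 3.3 to each community with $\pi_r\ge n^{-\delta/2}$. The other communities have total weight $o(1)$, so $\mathcal L(N)\to0$.

**Step 2.** For arbitrary sociabilities,
$$
2^KRN\max_r\pi_r\prod_k\|w^k_r\|_2\le1\quad\Longrightarrow\quad\text{no node is reachable.} \tag{9}
$$
Indeed, at $a_{rk}=2\|w^k_r\|_2$ we have
$$
z_k(i)\le\frac1{2R}\sum_r\frac{w^k_r(i)}{\|w^k_r\|_2}\le\frac12 .
$$
Cauchy–Schwarz then gives $\Psi(a)\le a$, and (3) applies.

Now let $N=n^{\gamma-\delta}$. If $\gamma=\sum_k\gamma_k$, then (9) gives $\mathcal L(N)=1$ for large $n$. Otherwise $\gamma=1$. Since $\sum_iz_k(i)\le2^{K-1}N$, each mode then has at most $2^{K-1}n^{1-\delta}$ reachable nodes. Their mass in each community is at most $n^{-\delta\gamma_k+o(1)}$, so $\mathcal L(N)\to1$. ∎
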